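# Credit Risk: Efficient and Exact Estimation from Defaulted Firms Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo and Juneja estimate the coefficients of a default model in closed form from the covariates seen at default. Their estimator relies on Gaussian covariates, and common factors put a floor under its error. We ask how much the defaulted firms reveal when the survivors are discarded, the covariate law is unknown, and every firm has its own unknown intercept. In the logit model with rare defaults and long histories, nothing is lost to first order. Comparing each defaulter with exponentially smoothed averages of its own past attains the Cramér–Rao bound of the complete panel. At a fixed horizon and default rate, stationarity of the covariates yields exact estimating equations, and we find all of them. Three dates identify the coefficients for Gaussian or finite-valued covariates. In general two dates do not, and without stationarity no fixed horizon does, even if the survivors are observed. Exactness has a sharp cost: for serially independent $N(0,\Sigma)$ covariates, it divides the limiting information by $\exp(\beta^\top\Sigma\beta)$.

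*Keywords* – credit risk, default probabilities, logit models, fixed effects, case-crossover design, semiparametric efficiency.

## 1 Introduction

**Overview:** Reduced form credit risk models express a firm's conditional default probability through an index $\beta^\top V_t-\alpha$, where $V_t$ collects firm-specific and common covariates (see, e.g., Shumway 2001, Duffie, Saita and Wang 2007). For stationary $N(0,\Sigma)$ covariates, Deo and Juneja (2019) approximate the maximum likelihood estimator (MLE) of $\beta$ by

$$\Sigma^{-1}\times(\text{average of the covariates seen at default}).\tag{1.1}$$

With $k$ defaults over $T$ periods, they bound its squared error by $O_P(1/k+1/T)$, against $O_P(1/k)$ for the MLE.

Once $\Sigma$ is given, (1.1) uses no surviving firm. Its authors also propose the same formula when the intercept differs across classes of firms. We take both features to their limit. *Suppose that only the defaulters' histories are kept, and that every firm is its own class. Is $\beta$ still determined, and how accurately?* Firm-level intercepts absorb every hidden firm characteristic that is constant in time. The difficulty is that a firm defaults only once, always on the last date of its record.

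The closest method is the case-crossover design of epidemiology (Maclure 1991, Allison and Christakis 2006), which compares each case with its own past. Its usual analysis is biased by serially dependent or shared exposures (Lumley and Levy 2000, Vines and Farrington 2001). Existing corrections and justifications address special exposure structures or use a rare-event approximation (see, e.g., Farrington, Whitaker and Hocine 2009, Kubota et al. 2021, Shahn, Hernán and Robins 2023).

In econometrics, fixed effects in duration models are usually removed by observing several spells (Honoré 1993). Multiplicative effects can be removed by quasi-differencing (Chamberlain 1992, Wooldridge 1997), but a logit hazard is only approximately multiplicative. Bonhomme (2012) and Bonhomme, Dano and Graham (2025) characterise the valid moment conditions when the covariate process is unrestricted. For the logit model with predetermined covariates, none is informative (Bonhomme, Dano and Graham 2023). To our knowledge, neither full efficiency from cases alone in this model nor exact identification from stationarity has been shown before.

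**Main Contributions: 1.** Throughout the asymptotic regime of Deo and Juneja, we attain the Cramér–Rao bound of the complete panel from the defaulters alone. The covariates may be non-Gaussian, have long memory, share common factors, and have firm-specific means related to the intercepts. There is no $1/T$ term in the error.

**2.** For the logit model at any horizon and default rate, we determine all estimating equations that are exactly unbiased for every stationary covariate process and every intercept.

**3.** These equations identify $\beta$ from three dates for Gaussian or finite-valued covariates. Neither the third date nor stationarity can be dropped.

**4.** We compute the limiting information bound at serially independent covariates. Exactness costs the factor $E e^{2\beta^\top V}/(Ee^{\beta^\top V})^2$, and an explicit equation attains the bound.

**Outline:** Section 2 gives the model and the estimating equations. Section 3 states the results, and Section 4 concludes. The longer proofs are in the appendix.

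## 2 Estimating Equations

### 2.1 Discrete default model

There are $m$ firms and dates $0,\dots,T$. Firm $i$ has covariates $V_{i,t}\in\mathbb R^d$, an intercept $\alpha_i$ and a default date $\tau_i$. We drop $i$ when possible. Put $z=e^{-\alpha}$, $w(v)=e^{\beta^\top v}$ and $w_t=w(V_t)$.

Let $\mathcal G$ be generated by all covariates and intercepts, and write $E_{\mathcal G}$ for expectation given $\mathcal G$. Given $\mathcal G$, the default dates are independent, with hazard

$$P(\tau=t\mid\tau\ge t,\mathcal G)=p_t=\frac{zw_t}{1+zw_t}.\tag{2.1}$$

With $\Pi_t=\prod_{0\le s<t}(1-p_s)$,

$$P(\tau=t\mid\mathcal G)=\Pi_t-\Pi_{t+1}=zw_t\Pi_{t+1}.\tag{2.2}$$

The data are the *records* $(\tau,V_{0:\tau})$ of the $k$ firms with $\tau\le T$, where $V_{s:t}=(V_s,\dots,V_t)$. The number of survivors is not used.

### 2.2 Proposed estimator

For $h>0$, $b\in\mathbb R^d$ and a sequence $x$, define the smoothed sequence $Sx=S_{h,b}x$ by

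$$(Sx)_0=0,\qquad (Sx)_{t+1}=(Sx)_t+he^{b^\top V_t}\big(x_t-(Sx)_t\big).\tag{2.3}$$

This is exponential smoothing at a speed proportional to the firm's current risk. That choice gives an identity on every covariate path.

**Lemma 2.1.** *For every $\mathcal G$-measurable sequence $x$, with $S=S_{h,\beta}$,*

$$E_{\mathcal G}[(Sx)_\tau;\tau\le T]=\frac{h}{z+h}E_{\mathcal G}[x_\tau;\tau\le T]-\frac{z}{z+h}\Pi_{T+1}(Sx)_{T+1}.$$

*Proof.* By (2.2) and (2.3),

$$\Pi_{t+1}(Sx)_{t+1}-\Pi_t(Sx)_t=P(\tau=t\mid\mathcal G)\Big[\frac hz x_t-\frac{z+h}{z}(Sx)_t\Big].$$

Sum over $0\le t\le T$. ∎

We suppress the unknown $z$ by Richardson extrapolation. Fix an integer $J\ge1$ and let $c_j=(-1)^{J-j}j^J/(j!(J-j)!)$. Partial fractions give

$$1-\sum_{j=1}^Jc_j\frac{jh}{z+jh}=\prod_{j=1}^J\frac{z}{z+jh},\qquad\sum_{j=1}^Jc_j=1.\tag{2.4}$$

Take $h=T^{-1/3}$, $L=\lceil T^{2/3}\rceil$ and $x_{i,t}=V_{i,t}\mathbb I(t\le T-L)$. The proposed estimator $\hat\beta$ is a zero of

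$$\Psi(b)=\frac1k\sum_{i:\tau_i\le T}\psi_{i,\tau_i}(b),\qquad \psi_{i,t}(b)=x_{i,t}-\sum_{j=1}^Jc_j(S_{jh,b}x_i)_t.\tag{2.5}$$

For example, $J=2$ gives $\psi=x+S_{h,b}x-2S_{2h,b}x$. Evaluating $\Psi$ takes one pass through the records.

### 2.3 Exact equations

Equation (2.5) retains a small bias. Stationarity allows the bias to be removed entirely. The tool is the exchange property behind conditional logit analysis (see Chamberlain 1980):

$$w_0(1-p_0)p_t=w_t\,p_0(1-p_t).\tag{2.6}$$

Its simplest consequence uses a return-time argument in the manner of Kac (1947).

**Proposition 2.1.** *Suppose that $(V_t)_{t\in\mathbb Z}$ is stationary given $\alpha$, and that the firm is followed until default. Then $E[w_0g(V_\tau)]=E[w_0g(V_0)]$ for all measurable $g\ge0$. In particular, if $V_0\sim N(0,\Sigma)$ with $\Sigma$ invertible, then*

$$\beta=\Sigma^{-1}\,\frac{E[e^{\beta^\top V_0}V_\tau]}{E[e^{\beta^\top V_0}]}.\tag{2.7}$$

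*Proof.* By (2.6) and a shift of time,

$$E[w_0g(V_\tau);\tau=t]=E\Big[w_0g(V_0)\,p_{-t}\prod_{-t<s\le0}(1-p_s)\Big].$$

A positive stationary sequence has divergent sums in both time directions. Hence $\tau<\infty$ and $\sum_{t\ge0}p_{-t}\prod_{-t<s\le0}(1-p_s)=1$ almost surely. Sum over $t$. ∎

Thus (1.1) becomes exact, at any default rate, once each defaulter is weighted by its relative risk at entry.

For a finite horizon, take measurable functions $\phi_n$ of $n$ covariate vectors, for $0\le n<T$. Here $\phi_0$ is a constant, and we set $\phi_T=0$. On $\{\tau=t\}$ with $1\le t\le T$, define

$$M^\phi(b)=\phi_t(V_{0:t-1})-R\,\phi_t(V_{1:t})-(1-R)\,\phi_{t-1}(V_{1:t-1}),\qquad R=e^{b^\top(V_0-V_t)}.\tag{2.8}$$

Set $M^\phi=0$ otherwise. Call $\phi$ *admissible* if $E[|\phi_n(V_{1:n})|\prod_{s=1}^n(1-p_s)]<\infty$ for every $n$. Bounded $\phi$ are always admissible.

## 3 Analysis of the Estimating Equations

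### 3.1 Asymptotic formulation

We first use the regime of Deo and Juneja. Default probabilities are of order $\gamma\downarrow0$, and

$$m=\lfloor\gamma^{-\delta}\rfloor,\qquad T=\lfloor\gamma^{-\zeta}\rfloor,\qquad 0<\zeta<1,\qquad\delta+\zeta>1.$$

**Assumption 1.** We have $V_{i,t}=\mu_i+U_{i,t}$. Each $(U_{i,t})_{t\in\mathbb Z}$ has the law of one fixed stationary ergodic process $U$. The covariance of $U_0$ is nonsingular, and $K(b)=\log Ee^{b^\top U_0}$ is finite for all $b$. For a constant $C_0$, $|\mu_i|\le C_0$ and $|\alpha_i-\log(1/\gamma)|\le C_0$.

The joint law of the $U_i$, $\mu_i$ and $\alpha_i$ is otherwise arbitrary, so common factors are allowed. Put

$$I=\nabla^2K(\beta).$$

For $U_0\sim N(0,\Sigma)$, this is $\Sigma$.

### 3.2 Efficiency when defaults are rare

**Theorem 3.1.** *Let Assumption 1 hold, let $J\ge\delta$, and let $B$ be a closed ball with $\beta$ in its interior.*

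1. *With probability tending to one, $\Psi$ has exactly one zero $\hat\beta$ in $B$, and*
$$\sqrt k\,(\hat\beta-\beta)\xrightarrow{\mathcal D}N(0,I^{-1}).$$
2. *Suppose instead that all firms are observed, that the $\mu_i$ are known, and that the offsets $\beta^\top\mu_i-\alpha_i$ are known up to one common constant. The Fisher information for $\beta$ given $\mathcal G$, after eliminating that constant, is $k(I+o_P(1))$.*
3. *If $\delta+\zeta<3$, part 1 also holds for any hazard $p'_t$ with $|p'_t-zw_t|\le C(zw_t)^2$. This includes the intensity model $p'_t=1-e^{-zw_t}$.*

**Proof outline.** Given the covariates, Lemma 2.1 and (2.4) bound the bias by a multiple of $(\gamma/h)^J$. Fluctuations of the common factors therefore do not enter the leading error. The ergodic theorem shows that $\psi_{i,t}(b)$ is close to $U_{i,t}-\nabla K(b)$, which gives the variance and the derivative. Appendix A has the details.

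**Remark 1.** For $U_0\sim N(0,\Sigma)$, the proof gives $\Psi(b)\to\Sigma(\beta-b)$. So $\Sigma^{-1}\Psi(0)$ is already consistent. It is essentially (1.1) with each defaulter centred at its own moving average.

**Remark 2.** Part 3 covers the whole range $\delta<2$ that Deo and Juneja regard as practical. Their limit theorem for the MLE treats the intercept as known, so its covariance differs from $I^{-1}$.

### 3.3 Identification at a fixed horizon

We now fix $T$ and let defaults have any frequency.

**Assumption 2.** Firms are independent and identically distributed. Given $\alpha$, the process $(V_t)_{t\in\mathbb Z}$ is stationary.

The covariate law may depend on $\alpha$ in any way. Functions of the record are set to zero on $\{\tau>T\}$.

**Theorem 3.2.**

1. *Under Assumption 2, $EM^\phi(\beta)=0$ for every admissible $\phi$.*
2. *There are no other exact equations. Precisely, fix three distinct intercepts and a law $F$ on $\mathbb R^d$ under which $\beta^\top v$ is not almost surely constant. Consider the stationary processes whose finite-dimensional laws have bounded densities with respect to powers of $F$. If a function $M$ of the record is integrable with mean zero for each such process and each of the three intercepts, then $M=M^\phi(\beta)$ almost everywhere for some $\phi$.*

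Constant $\phi_n$ give $E[e^{-\beta^\top(V_\tau-V_0)}\mid\tau=t]=1$, which has the form of the identity of Jarzynski (1997). Nonconstant $\phi_1$ recover the whole vector $\beta$.

**Theorem 3.3.** *Let Assumption 2 hold with $T\ge2$, and let $P(u^\top V_1\ne u^\top V_0)>0$ for all $u\ne0$. Suppose that either*

*(i) $V_0$ takes finitely many values, or*

*(ii) $\alpha=\alpha'+\alpha''$, where $(\alpha',V)$ is jointly Gaussian and $\alpha''$ is any variable independent of it.*

*Then every model satisfying Assumption 2 with the same law of records has the same $\beta$.*

*In case (i), let $\phi_1$ be the vector of indicators of the covariate values, and let the other $\phi_n$ vanish. The minimiser of $|\sum_iM_i^\phi(b)|$ over a closed ball with $\beta$ in its interior is $\sqrt k$-consistent and asymptotically normal.*

The condition on $u$ is necessary, since a covariate that never changes is absorbed by the intercept. The third date and stationarity are also needed.

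**Proposition 3.1.** *Let the $V_t$ be i.i.d. on a finite set, with $\beta^\top V_0$ nonconstant. Let $\alpha$ be independent of them and take three values.*

1. *If $T=1$ and $d\ge2$, there are $b\ne\beta$ arbitrarily near $\beta$ for which a model satisfying Assumption 2 gives the same law of records.*
2. *Fix any $T$ and drop stationarity. For every $b$ near $\beta$, some law of $(\alpha,V_{0:T})$ gives the same law of the observed panel, survivors included.*

### 3.4 The cost of exactness

We evaluate the information at the following reference model. The $V_t$ are i.i.d. with law $F$, nonsingular covariance and everywhere finite cumulant generating function $K$. They are independent of $z$. The law of $z/\gamma$ is fixed, with a finite support of at least three points. Let $\beta\ne0$, $I=\nabla^2K(\beta)$ and

$$\kappa=\exp\big(K(2\beta)-2K(\beta)\big)>1.$$

For Gaussian covariates, $\kappa=\exp(\beta^\top\Sigma\beta)$.

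Let $I_{T,\gamma}$ be the efficient information for $\beta$ in one record under Assumption 2, with the law of $(\alpha,V_{0:T})$ as the nuisance parameter (van der Vaart 1998, Section 25.4). Its inverse bounds below the asymptotic covariance of regular estimators as $k\to\infty$.

**Theorem 3.4.** *Fix $u\in\mathbb R^d$.*

1. *For every $T$, $\ \limsup_{\gamma\to0}u^\top I_{T,\gamma}u\le u^\top Iu/\kappa$.*
2. *$\lim_{T\to\infty}\liminf_{\gamma\to0}u^\top I_{T,\gamma}u=u^\top Iu/\kappa$.*
3. *Put $y(v)=w(v)(v-\nabla K(\beta))$, $\theta_t=\min\{1,(T-t)/\sqrt T\}$, $\phi_0=0$ and*
$$\phi_t(v_{1:t})=-\theta_t\sum_{s=1}^t\frac st\,y(v_s).\tag{3.1}$$
*For large $T$ and then small $\gamma$, the equation $\sum_iM_i^\phi(b)=0$ has a $\sqrt k$-asymptotically normal root. Its asymptotic covariance tends to $\kappa I^{-1}$ as $\gamma\to0$ and then $T\to\infty$.*

In (3.1), $\beta$ and $\nabla K(\beta)$ act as tuning constants. The equation stays exact if they are replaced by guesses. To leading order it is $w_0(V_\tau-\nabla K(\beta))$, so it carries the same entry weight as (2.7). Part 1 shows that no exact method avoids the cost of that weight.

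**Remark 3.** The reference model also satisfies Assumption 1, where Theorem 3.1 gives covariance $I^{-1}$. The estimator (2.5) avoids the factor $\kappa$ by accepting a bias that is negligible when $m$ is polynomial in $1/\gamma$. Theorem 3.4 sends the sample size to infinity first, so no bias is tolerated.

## 4 Conclusion

Defaulted firms alone determine the coefficients of the logit default model, even when each has its own intercept. With rare defaults and long histories, they do so with the accuracy of the complete panel. At a fixed horizon, they do so exactly through stationarity, at a computable cost.

The fixed-horizon results concern the logit link and independent firms, and global identification is proved for the two classes in Theorem 3.3. We have not treated hidden factors that vary in time or exits other than default. We also report no numerical experiments, so the choice of $h$ and $J$ in finite samples remains to be studied.

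## References

Allison, P., Christakis, N. (2006). Fixed-effects methods for the analysis of nonrepeated events. *Sociological Methodology* 36.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., Dano, K., Graham, B. (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

Bonhomme, S., Dano, K., Graham, B. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Rev. Econ. Stud.* 47.

Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *J. Bus. Econ. Statist.* 10.

Deo, A., Juneja, S. (2019). Credit risk: Simple closed form approximate maximum likelihood estimator. arXiv:1912.12611.

Duffie, D., Saita, L., Wang, K. (2007). Multi-period corporate default prediction with stochastic covariates. *J. Financial Econ.* 83.

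Farrington, C. P., Whitaker, H., Hocine, M. (2009). Case series analysis for censored, perturbed, or curtailed post-event exposures. *Biostatistics* 10.

Honoré, B. (1993). Identification results for duration models with multiple spells. *Rev. Econ. Stud.* 60.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78.

Kubota, K., et al. (2021). A novel weighting method to remove bias from within-subject exposure dependency in case-crossover studies. *BMC Med. Res. Methodol.* 21.

Lumley, T., Levy, D. (2000). Bias in the case-crossover design: Implications for studies of air pollution. *Environmetrics* 11.

Maclure, M. (1991). The case-crossover design. *Amer. J. Epidemiol.* 133.

Newey, W., McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4.

Shahn, Z., Hernán, M., Robins, J. (2023). A formal causal interpretation of the case-crossover design. *Biometrics* 79.

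Shumway, T. (2001). Forecasting bankruptcy more accurately: A simple hazard model. *J. Business* 74.

van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vines, S., Farrington, C. P. (2001). Within-subject exposure dependency in case-crossover studies. *Statist. Med.* 20.

Wooldridge, J. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory* 13.

## Appendix A. Proof of Theorem 3.1

Constants $C$ do not depend on $\gamma$. Let $r=1+\max_{b\in B}|b|$ and $G_{i,t}=\exp(r(C_0+|U_{i,t}|))$. Then $G$ has all moments, $|V|\le G$, and $G^{-1}\le e^{b^\top V}\le G$ for $b\in B$. By Markov's inequality and a union bound,

$$\mathcal E=\{G_{i,t}\le T^{1/6}\text{ for all }i\le m,\ 0\le t\le T\}\in\mathcal G$$

has probability tending to one. On $\mathcal E$, for small $\gamma$,

$$T^{-1/2}\le jhe^{b^\top V_{i,t}}\le1\qquad(1\le j\le J,\ b\in B).\tag{A.1}$$

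For a $\mathcal G$-measurable array $f=(f_{i,t})$, put

$$\|f\|_q^q=\max_i\frac1{T+1}\sum_{t=0}^TE[|f_{i,t}|^q;\mathcal E].$$

Call $f$ *tame* if $\|f\|_q=O(1)$ for every $q\ge1$, and *negligible* if $\|f\|_q\to0$ for every $q\ge1$. By Hölder's inequality, a product of tame arrays is tame, and it is negligible if one factor is.

Define $\tilde z_i=z_ie^{\beta^\top\mu_i}$ and

$$\bar k=(T+1)e^{K(\beta)}\sum_i\tilde z_i\asymp\gamma^{1-\delta-\zeta},\qquad A(f)=\frac1{\bar k}\sum_{i:\tau_i\le T}f_{i,\tau_i}.$$

The next two lemmas are proved in Appendix D.

**Lemma A.1.** *The suprema over $b\in B$ of $|\psi(b)|$ and of the norms of its first two derivatives are tame. For each $b\in B$, the array $\psi(b)-(U-\nabla K(b))$ is negligible.*

**Lemma A.2.** *If $f$ is tame, then $A(f)$ and $E_{\mathcal G}A(f)$ are $O_P(1)$. If $f-g(U)$ is negligible for a polynomial $g$, both converge in probability to $E[g(U_0)e^{\beta^\top U_0-K(\beta)}]$.*

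In particular, $k/\bar k=A(1)\to1$ in probability.

**Step 1: Bias.** Let $\xi_i=\psi_{i,\tau_i}(\beta)\mathbb I(\tau_i\le T)$. On $\mathcal E$, (A.1) shows that the smoothed values are bounded by $T^{1/6}$. During the last $L$ steps their input is zero, so

$$|(S_{jh,\beta}x_i)_{T+1}|\le T^{1/6}(1-T^{-1/2})^L\le T^{1/6}e^{-T^{1/6}}.$$

Lemma 2.1 and (2.4) give, on $\mathcal E$,

$$\bar k^{-1/2}\sum_i|E_{\mathcal G}\xi_i|\le C\bar k^{1/2}(\gamma/h)^JE_{\mathcal G}A(|x|)+CmT^{1/6}e^{-T^{1/6}}.\tag{A.2}$$

This is $o_P(1)$, since $\bar k\le C\gamma^{-\delta}$, $\gamma/h\le\gamma^{2/3}$ and $J\ge\delta$.

**Step 2: Normal limit.** Given $\mathcal G$, the $\xi_i$ are independent. The two lemmas give

$$\bar k^{-1}\sum_iE_{\mathcal G}\xi_i\xi_i^\top\xrightarrow{P}I,\qquad\bar k^{-3/2}\sum_iE_{\mathcal G}|\xi_i|^3=O_P(\bar k^{-1/2}).$$

By (A.2), centring the $\xi_i$ changes neither the normalised sum nor its limiting covariance. Apply Lyapunov's theorem conditionally, along subsequences on which these limits hold almost surely. It follows that $\sqrt k\,\Psi(\beta)\xrightarrow{\mathcal D}N(0,I)$.

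**Step 3: The root.** By the lemmas, $\Psi(b)=A(\psi(b))/A(1)$ converges in probability to $\nabla K(\beta)-\nabla K(b)$ for each $b$, and its $C^2(B)$ norm is $O_P(1)$. By the Arzelà–Ascoli theorem, the convergence holds in $C^1(B)$.

Since $\nabla^2K$ is uniformly positive definite on $B$, there is $c>0$ such that, with probability tending to one,

$$(b-b')^\top(\Psi(b)-\Psi(b'))\le-c|b-b'|^2\qquad(b,b'\in B).$$

So there is at most one zero. Also, $\Psi$ points inward on any sphere in $B$ centred at $\beta$ with radius exceeding $|\Psi(\beta)|/c$. Brouwer's theorem gives a zero inside, and it is consistent. Taylor's formula gives $\sqrt k(\hat\beta-\beta)=(I+o_P(1))^{-1}\sqrt k\,\Psi(\beta)$, which proves part 1.

**Step 4: Information.** In part 2, the log-odds are $a+b^\top U_{i,t}$ plus a known offset. With $\tilde U=(1,U^\top)^\top$, the information for $(a,b)$ is

$$\sum_{i,t}\Pi_{i,t}p_{i,t}(1-p_{i,t})\tilde U_{i,t}\tilde U_{i,t}^\top=\bar k\,E_{\mathcal G}A\big((1-p)\tilde U\tilde U^\top\big).$$

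The array $p\le C\gamma G$ is negligible. By Lemma A.2, the Schur complement for $b$ is $\bar k(I+o_P(1))$.

**Step 5: Other hazards.** Given $\mathcal G$, the relative entropy of the defaults under $p'$ with respect to those under $p$ is at most

$$\sum_{i,t}\frac{(p'_{i,t}-p_{i,t})^2}{p_{i,t}(1-p_{i,t})}\le C\gamma^3\sum_{i,t}G_{i,t}^5.$$

Its expectation is $O(\gamma^{3-\delta-\zeta})\to0$. Pinsker's inequality proves part 3. ∎

## Appendix B. Proofs of the Fixed-Horizon Results

### B.1 Proof of Theorem 3.2

Fix $1\le n<T$ and put $\Phi=\phi_n(V_{1:n})\prod_{s=1}^n(1-p_s)$. Three terms of (2.8) contain $\phi_n$. At $b=\beta$, stationarity gives the first identity below and (2.6) gives the others:

$$\begin{aligned}
E[\phi_n(V_{0:n-1});\tau=n]&=E[\Phi\,p_{n+1}],\\
E[R\,\phi_n(V_{1:n});\tau=n]&=E[\Phi\,p_0],\\
E[(1-R)\phi_n(V_{1:n});\tau=n+1]&=E[\Phi\{(1-p_0)p_{n+1}-p_0(1-p_{n+1})\}].
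\end{aligned}\tag{B.1}$$

The same computation with $|\phi_n|$ shows that all terms are integrable. The last line equals $E[\Phi(p_{n+1}-p_0)]$, so the three contributions cancel. For $n=0$, only the last term occurs, and $Ep_1=Ep_0$. This proves part 1.

For part 2, let $0\le t\le T$. Let $\chi(v_{0:t})$ be bounded, with zero $F$-integral in $v_0$ and in $v_t$ separately. For small $|\varepsilon|$, consider the Markov chain of order $t$ with initial law $F^{\otimes t}$ and transition $(1+\varepsilon\chi(v_{0:t}))F(dv_t)$. It is stationary, because $\chi$ integrates to zero in $v_0$. For $t=0$ it is an i.i.d. sequence.

Write $E_{z,\varepsilon\chi}$ for expectation under this chain with $e^{-\alpha}=z$. Part 2 follows from the next lemma, proved in Appendix D. ∎

**Lemma B.1.** *Let $w$ be nonconstant under $F$. Suppose that, for three values of $z$ and all such $t$ and $\chi$,*

$$E_{z,0}|M|<\infty,\qquad E_{z,0}M=0,\qquad\partial_\varepsilon E_{z,\varepsilon\chi}M\big|_{\varepsilon=0}=0.$$

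*Then $M=M^\phi(\beta)$ almost everywhere for some $\phi$.*

### B.2 Proof of Theorem 3.3

Let $u=\beta-b\ne0$ and $Z_t=u^\top V_t$. Take $\phi_1$ bounded and the other $\phi_n$ zero. Since $R(b)=R(\beta)e^{Z_\tau-Z_0}$, the computation (B.1) gives

$$EM^\phi(b)=E\Big[\phi_1(V_1)\,p_0(1-p_1)\big\{p_2+(1-p_2)e^{Z_2-Z_0}-e^{Z_1-Z_0}\big\}\Big].\tag{B.2}$$

We find $\phi_1$ that makes this negative. By Theorem 3.2, no stationary model with coefficient $b$ can then give the same law of records.

**Case (i).** Let $x$ be the largest value for which $P(Z_1=x,\ (Z_0,Z_2)\ne(x,x))>0$. It exists by the condition on $u$. On $\{Z_1=x\}$, we have $Z_0,Z_2\le x$ almost surely, since a larger neighbour would contradict maximality after a shift of time.

Take $\phi_1=\mathbb I(Z_1=x)$. The braces in (B.2) equal

$$e^{-Z_0}\big[p_2(e^{Z_0}-e^{Z_1})+(1-p_2)(e^{Z_2}-e^{Z_1})\big].$$

On $\{Z_1=x\}$ this is nonpositive, and it is negative with positive probability.

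Likewise, the derivative of $EM^\phi(\beta-\varepsilon u)$ at $\varepsilon=0$ is

$$E\big[\phi_1(V_1)p_0(1-p_1)\{p_2(Z_0-Z_1)+(1-p_2)(Z_2-Z_1)\}\big]<0.$$

This $\phi_1$ is a sum of indicators of covariate values. So the vector of indicator moments vanishes only at $\beta$, and its Jacobian there has full column rank. The moments are smooth and bounded on the ball. The claim about the minimiser follows from the standard theory of the generalised method of moments (Newey and McFadden 1994, Theorems 2.6 and 3.4).

**Case (ii).** Centre $Z$, and let $\rho<1$ be its lag-one correlation. Gaussian regression on $Z_1$ gives $Z_0=\rho Z_1+N_0$ and $Z_2=\rho Z_1+N_2$. For $s=0,1$, it also expresses $\beta^\top V_s-\alpha'$ as an affine function of $Z_1$ plus a residual $N'_s$. The residuals are jointly Gaussian and independent of $(Z_1,\alpha'')$.

Both $\log p$ and $\log(1-p)$ are 1-Lipschitz in the log-odds. Hence, with $N=|N'_0|+|N'_1|$,

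$$Qe^{-N}\le p_0(1-p_1)\le Qe^N$$

for a positive function $Q$ of $(Z_1,\alpha'')$. Given $(Z_1,\alpha'')$, the factor multiplying $\phi_1$ in (B.2) therefore has expectation at most

$$Q\Big\{E\big[e^N(1+e^{N_2-N_0})\big]-e^{(1-\rho)Z_1}E\big[e^{-N-N_0}\big]\Big\}.$$

This is negative when $Z_1$ exceeds some constant $x_0$. Take $\phi_1=\mathbb I(Z_1>x_0)$. ∎

### B.3 Proof of Proposition 3.1

Let $\nu$ be the strictly positive vector of probabilities of $(\alpha,V_{0:T})$. Let $\Lambda_b\nu$ list the probabilities of the observable outcomes under coefficient $b$. The map $\Lambda_b$ is linear and depends continuously on $b$.

Restrict it to a subspace $\mathcal N\ni\nu$ on which it has constant rank for $b$ near $\beta$. Its pseudo-inverse $\Lambda_b^+$ is then continuous. If $\Lambda_\beta\nu$ lies in the range of $\Lambda_b$, then

$$\nu_b=\nu+\Lambda_b^+(\Lambda_\beta-\Lambda_b)\nu$$

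satisfies $\Lambda_b\nu_b=\Lambda_\beta\nu$ and is positive for $b$ near $\beta$.

**Part 1.** The outcomes are the records. Let $\mathcal N$ consist of the signed measures whose $V_0$ and $V_1$ marginals agree for each intercept. Its positive elements span it, and after normalisation they extend to stationary Markov chains given $\alpha$. Normalisation does not change the law of records.

By Theorem 3.2, the annihilator of the range of $\Lambda_b$ is spanned by $(1-R(b))\mathbb I(\tau=1)$. So the rank is constant, and the range condition is

$$H(b):=E[e^{b^\top(V_0-V_1)}-1;\tau=1]=0.$$

Now $H(0)=H(\beta)=0$, and $H$ is strictly convex on the line through these points. Thus $\nabla H(\beta)\ne0$, and $\{H=0\}$ has dimension $d-1\ge1$ near $\beta$.

**Part 2.** Include the survivors' paths among the outcomes, and let $\mathcal N$ be the whole space. Then $\Lambda_b$ preserves total mass. Surjectivity is an open condition, so it suffices to show that $\Lambda_\beta$ is onto. Suppose that, for all three $z$ and all paths,

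$$\sum_{t\le T}M_t(v_{0:t})\Pi_tp_t+M_*(v_{0:T})\Pi_{T+1}=0.$$

Then $(M_*+zw(v_T)M_T)/(1+zw(v_T))$ does not depend on $v_T$. Two such functions of $z$ that agree at three points are identical. If their values of $w(v_T)$ differ, their possible poles differ, so both are constant.

Hence $M_T=M_*$, and this value does not depend on $v_T$. The identity reduces to the same one with horizon $T-1$. By induction all the coefficients vanish, so $\Lambda_\beta$ is onto. ∎

## Appendix C. Proof of Theorem 3.4

Write $\bar E$ and $\|\cdot\|$ for expectation and the $L^2$ norm given $\tau\le T$.

Fix $T$. Within each class of $z$, the density of the record on $\{\tau=t\}$ with respect to $F^{\otimes(t+1)}$ is at most $Cw(v_t)$. It tends to $w(v_t)e^{-K(\beta)}/(T+1)$ as $\gamma\to0$. Under this *limit law*, $\tau$ is uniform, the earlier covariates are i.i.d. $F$, and $V_\tau$ is independent of them with mean $\nabla K(\beta)$ and covariance $I$. The limits in $\gamma$ below follow by dominated convergence.

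A nuisance path that is differentiable in quadratic mean, with score $g(\alpha,V_{0:T})$, gives the record score $\bar E[g\mid\text{record}]-\bar Eg$. The score $\dot\ell$ for $\beta$ arises in the same way from $V_\tau-\sum_{s\le\tau}p_sV_s$.

Put $D=u^\top(V_\tau-\bar E[V_\tau\mid z])$. Both $\sum_{s\le\tau}p_sV_s$ and $\bar E[V_\tau\mid z]-\nabla K(\beta)$ tend to zero in $L^2$. So, uniformly over mean-zero functions $M$ of the record,

$$\bar E[M\,u^\top\dot\ell]=\bar E[MD]+o(1)\|M\|.\tag{C.1}$$

**Part 1.** Let $M=u^\top\tilde\ell$, where $\tilde\ell$ is the efficient score. Then $\|M\|^2=u^\top I_{T,\gamma}u=\bar E[M\,u^\top\dot\ell]$.

Since $M$ is orthogonal to changes in the class probabilities, it has mean zero in each class. It is also orthogonal to the Markov perturbations of Section B.1, applied to one class at a time. Their density ratios are polynomials in $\varepsilon$ with bounded coefficients, so this orthogonality is the derivative condition of Lemma B.1. Thus $M=M^\phi(\beta)$.

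In particular, $M=0$ when $\tau=0$. For $t\ge1$, condition on $z$, $\tau=t$ and $V_{1:t-1}$. By (2.8),

$$M=a(V_0)+w_0\,c(V_t)$$

for some functions $a$ and $c$. Under this conditioning, $V_0$ and $V_t$ are independent, with laws proportional to $(1-p)F$ and $pF$. By Fubini's theorem, $a$ and $c$ are square integrable.

Let $q_j$ be the conditional $j$th moment of $w_0$, which depends only on $z$. Since $D$ is a centred function of $V_t$, both $MD$ and $M(q_1/q_2)w_0D$ have conditional mean equal to $q_1$ times that of $c(V_t)D$. The Cauchy–Schwarz inequality gives

$$(\bar E[MD])^2\le\|M\|^2\max_z\frac{q_1^2}{q_2}\bar E[D^2\mid z]=\|M\|^2\Big(\frac{u^\top Iu}{\kappa}+o(1)\Big).$$

Together with (C.1), this proves part 1.

**Part 3.** Write $y_s=y(V_s)$ and $a_{t,s}=\theta_ts/t$. For the choice (3.1), on $\{\tau=t\}$ with $t\ge1$,

$$M^\phi(b)=R\,(\theta_ty_t+\Delta_2)-\Delta_1-\theta_ty_0/t,$$

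where

$$\Delta_1=\sum_{s=1}^{t-1}(a_{t,s+1}-a_{t-1,s})y_s,\qquad\Delta_2=\sum_{s=1}^{t-1}(a_{t,s}-a_{t-1,s})y_s.$$

Each coefficient in these sums is at most $1/t+|\theta_t-\theta_{t-1}|$ in absolute value. Under the limit law, given $\tau=t$, the summands are independent and centred, and they are independent of $(V_0,V_t)$. Hence

$$\|\Delta_1\|^2+\|\Delta_2\|^2\le\frac CT\sum_{t=1}^T\Big(\frac1t+t|\theta_t-\theta_{t-1}|^2\Big)=O(T^{-1/2}).$$

Also $\theta_\tau\to1$ in probability, and $R$ has all moments. So under the limit law, as $T\to\infty$,

$$\big\|M^\phi(\beta)-w_0(V_\tau-\nabla K(\beta))\big\|\to0.\tag{C.2}$$

The covariance of $M^\phi(\beta)$ therefore tends to $e^{K(2\beta)}I$. Its Jacobian in $b$ is $R(\theta_\tau y_\tau+\Delta_2)(V_0-V_\tau)^\top$, whose mean at $\beta$ tends to $-e^{K(\beta)}I$.

The equation is exact and smooth, with integrably dominated second derivatives. For large $T$ and small $\gamma$, its Jacobian is nonsingular. It therefore has a consistent, asymptotically normal root with the sandwich covariance (van der Vaart 1998, Theorems 5.41 and 5.42). That covariance tends to $\kappa I^{-1}$.

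**Part 2.** For bounded $\phi$, (2.6) shows that $E_{\mathcal G}M^\phi(\beta)$ is a bounded function of $(\alpha,V_{0:T})$. It has mean zero along every nuisance path, so $M^\phi(\beta)$ is orthogonal to every nuisance score. Truncating $y$ and passing to the $L^2$ limit extends this to (3.1). For $u\neq0$, the Cauchy–Schwarz inequality gives

$$u^\top I_{T,\gamma}u\ge\frac{\big(\bar E[u^\top M^\phi(\beta)\;u^\top\dot\ell]\big)^2}{\|u^\top M^\phi(\beta)\|^2}.$$

By (C.1) and (C.2), the iterated limit of the right side is $u^\top Iu/\kappa$. Part 1 gives the reverse inequality. ∎

## Appendix D. Proofs of Intermediate Lemmas

**Proof of Lemma A.1.** Work on $\mathcal E$. Fix a firm and $j\le J$, and put $\eta=jh$, $S=S_{\eta,b}$ and $\omega_t=e^{b^\top V_t}$. For a sequence $y$ and a date $t\ge1$, let

$$\pi_n=\prod_{l=1}^{n-1}(1-\eta\omega_{t-l}),\qquad W_n=\sum_{l=1}^n\omega_{t-l},\qquad Y_n=\sum_{l=1}^n\omega_{t-l}y_{t-l}.$$

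Then $(Sy)_t=\eta\sum_{n=1}^t\pi_n\omega_{t-n}y_{t-n}$ and $(S1)_t=1-\pi_{t+1}$.

By (A.1), the $\pi_n$ are nonnegative and decrease from 1. Summation by parts gives $(Sy)_t=\eta\sum_{n=1}^t\lambda_nY_n$, where $\lambda$ is a probability vector and $\eta\sum_n\lambda_nW_n=(S1)_t\le1$. So for every $N\ge0$,

$$|(Sy)_t|\le\eta\sum_{l=1}^{N\wedge t}G_{t-l}|y_{t-l}|+\max_{N<n\le t}\frac{|Y_n|}{W_n},\tag{D.1}$$

where an empty maximum is zero.

Let $f_t^*=\max_{1\le n\le t}n^{-1}\sum_{l=1}^n|f_{t-l}|$. The Hardy–Littlewood maximal inequality states that $\sum_t(f_t^*)^q\le C_q\sum_t|f_t|^q$ for $q>1$. So $f^*$ is tame whenever $f$ is.

Since $n/W_n\le n^{-1}\sum_{l\le n}\omega_{t-l}^{-1}$, the case $N=0$ of (D.1) gives $|Sy|\le G^*\,(G|y|)^*$, uniformly in $b$. Thus $S$ preserves the class of arrays whose supremum over $B$ is tame. Differentiating (2.3) in the $l$th coordinate of $b$ gives

$$\partial_l(Sy)=S\big(\partial_ly+V^{(l)}(y-Sy)\big).$$

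Applying this twice proves the first claim.

Now fix $b$ and take $y=U-\nabla K(b)$. For $L\le t\le T-L$,

$$x_t-(Sx)_t=y_t-(Sy)_t+\pi_{t+1}(\mu_i+\nabla K(b)),\qquad\pi_{t+1}\le e^{-T^{1/6}}.$$

The factor $e^{b^\top\mu_i}$ cancels in $Y_n/W_n$. By Birkhoff's theorem, $Y_n/W_n\to E[e^{b^\top U_0}y_0]e^{-K(b)}=0$ almost surely. Moreover, the law of $\sup_{n>N}|Y_n|/W_n$ does not depend on $i$, $t$ or $\gamma$.

Let $\gamma\to0$ and then $N\to\infty$ in (D.1). This shows that $(Sy)_t\mathbb I(\mathcal E)\to0$ in probability, uniformly in $i$ and $t$. As $\sum_jc_j=1$, the same holds for $\psi_t(b)-y_t$ over $L\le t\le T-L$. The remaining dates are a vanishing fraction of all dates. Since $\psi(b)-y$ is tame, uniform integrability shows that it is negligible. ∎

**Proof of Lemma A.2.** By (2.2),

$$E_{\mathcal G}A(f)=\sum_i\frac{\tilde z_i}{\sum_j\tilde z_j}\cdot\frac1{T+1}\sum_{t=0}^Te^{\beta^\top U_{i,t}-K(\beta)}\,\Pi_{i,t+1}f_{i,t}.\tag{D.2}$$

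The outer weights sum to one and are at most $C/m$. Hence $E[A(|f|);\mathcal E]\le C\|f\|_2$. This proves the first claim and shows that negligible arrays contribute $o_P(1)$.

The array $1-\Pi_{i,t+1}\le\min\{1,C\gamma\sum_{s=0}^TG_{i,s}\}$ is negligible, because $\gamma T\to0$. So in (D.2) we may replace $\Pi$ by 1 and $f$ by $g(U)$. By the mean ergodic theorem, each inner average then converges in $L^1$ to the stated limit. The $L^1$ error is the same for all firms, so the weighted sum converges whatever the dependence between firms.

Finally, the variance of $A(f)$ given $\mathcal G$ is at most $\bar k^{-1}E_{\mathcal G}A(|f|^2)=o_P(1)$. ∎

**Proof of Lemma B.1.** Write $M_t(v_{0:t})$ for $M$ on $\{\tau=t\}$. We use downward induction on $t$, starting at $T$. Suppose that $M$ vanishes on $\{\tau>t\}$, where $t\ge1$.

The terms with $\tau<t$ do not involve $v_t$. The derivative condition therefore says that $M_tP_z(\tau=t\mid v_{0:t})$ is orthogonal to every $\chi$ of order $t$. So this function vanishes when centred in both $v_0$ and $v_t$. For almost every $v_{1:t-1}$, it is thus a function of $v_0$ plus a function of $v_t$.

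Fix such a $v_{1:t-1}$ and put $e_z=1+zw$. By (2.2), for each of the three values of $z$,

$$N(v_0,v_t):=M_t\,w(v_t)=a_z(v_0)e_z(v_t)+e_z(v_0)b_z(v_t)\tag{D.3}$$

for some functions $a_z$ and $b_z$.

Regard $N$ as a tensor over the finite-dimensional space spanned by $1$, $w$ and these functions, modulo null sets. Since $w$ is nonconstant, there is a basis that begins with $e_{z_1},e_{z_2}$. By (D.3), the matrix of $N$ is supported on the first row and column, and also on the second row and column. Hence

$$N=s_1\,e_{z_1}\otimes e_{z_2}+s_2\,e_{z_2}\otimes e_{z_1}$$

for scalars $s_1,s_2$.

Take a linear functional $\lambda$ with $\lambda(1)=z_3$ and $\lambda(w)=-1$, so that $\lambda(e_z)=z_3-z$. Applying $\lambda\otimes\lambda$ and using (D.3) for $z_3$ gives $s_1+s_2=0$. Thus $N$ is a multiple of $w(v_t)-w(v_0)$, which means that

$$M_t=-(1-R)\,\phi_{t-1}(v_{1:t-1})$$

for some $\phi_{t-1}$. By Fubini's theorem, $\phi_{t-1}$ can be chosen measurable. It is admissible, because

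$$E_{z,0}[|M|;\tau=t]=E_{z,0}\Big[|\phi_{t-1}(V_{1:t-1})|\prod_{s=1}^{t-1}(1-p_s)\Big]\;E_{z,0}|p_t-p_0|,$$

and the last factor is positive. It stays admissible under the perturbed laws, whose densities are bounded.

Subtract from $M$ the function (2.8) generated by $\phi_{t-1}$ alone. By part 1 of Theorem 3.2, the difference still satisfies the hypotheses. It vanishes on $\{\tau>t-1\}$, which completes the induction step.

At $t=0$, the hypotheses say that $M_0p_0$ is orthogonal to constants and to all bounded centred functions. So $M_0=0$. ∎
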